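# Local-Global MCMC kernels: the price of a bad proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Explore-Exploit sampler Ex²MCMC of Samsonov et al. alternates a global i-SIR move with a local Markov kernel, with the aim of keeping the advantages of both. We determine how much of the local kernel's speed survives when the global proposal is arbitrary. Suppose that the local kernel mixes in $T$ steps in total variation. If it is reversible, the worst-case mixing time of Ex²MCMC is $(4/3+o(1))\,T\log T$. Without reversibility it is $T^{3/2+o(1)}$, although time averages still converge in $O(T\log T)$ steps. The upper bounds hold on any state space, for any pool size, and with no bound on the importance weights or their moments. A logarithmic slowdown already occurs for MALA on a Gaussian target with bounded weights.

## 1 Introduction

Let $\pi$ be a target distribution on a measurable space $(\mathbb X,\mathcal X)$. A local MCMC kernel $R$ explores $\pi$ in small steps. A global kernel, such as iterated sampling importance resampling (i-SIR) [3, 23], tries to jump to independent draws from a proposal $\lambda$. Since $\lambda$ is often learned and imperfect, it has become common to alternate the two [10, 11, 21].

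Samsonov et al. [21] call this combination Ex²MCMC and present it as the best of both worlds. They prove its geometric ergodicity under a drift condition on $R$ and conditions on the weights. They also compare its rate bound favourably with that of the Metropolis-adjusted Langevin algorithm (MALA).

One half of the promise is easy to confirm, because the uniform minorization of i-SIR passes to the combined kernel. This paper concerns the other half: *if $R$ mixes in $T$ steps, how slow can Ex²MCMC be?* A global move preserves $\pi$, so it never increases the distance to $\pi$. It can, however, interrupt a local trajectory that was about to reach equilibrium.

**Contributions**

- For reversible local kernels, we find the worst-case mixing time with its leading constant (Theorem 4). The extremal example also shows that enlarging the pool can multiply the mixing time by $\log T$.
- For general local kernels, we show that the worst-case exponent is $3/2$ (Theorem 5). Time averaging reduces this loss to a logarithm (Theorem 3).
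- We construct a Gaussian target on which global moves slow MALA down by a factor of order $\log T$ (Theorem 6).

**Notations** For a complex measure $\sigma$, we write $|\sigma|$ for its variation and set $\|\sigma\|=|\sigma|(\mathbb X)$ and $\|\sigma\|_{\rm TV}=\|\sigma\|/2$. For a Markov kernel $Q$, let $\Delta(Q)=\sup_{x,y}\|Q(x,\cdot)-Q(y,\cdot)\|_{\rm TV}$ and
$$t_{\rm mix}(Q)=\min\{m\ge1:\Delta(Q^m)\le1/4\},\qquad \tau(Q)=1+\sum_{k\ge1}\Delta(Q^k).$$
The first quantity is the mixing time of [21, Appendix C] with $V\equiv1$. Submultiplicativity of $\Delta$ gives $\tau(Q)\le\frac43t_{\rm mix}(Q)$.

If $\sigma(\mathbb X)=0$, then $\|\sigma Q\|\le\Delta(Q)\|\sigma\|$. The complex case follows from the real one by averaging over $\operatorname{Im}(z\sigma)$, $|z|=1$. When also $\tau(Q)<\infty$ and $|\omega|=1$, the identity $\sigma=\sum_{k\ge0}\omega^{-k-1}(\omega\sigma-\sigma Q)Q^k$ yields
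$$\|\sigma\|\le\tau(Q)\,\|\sigma Q-\omega\sigma\|.\tag{1}$$
Logarithms are natural.

## 2 Explore-Exploit samplers with an arbitrary proposal

Throughout, $\pi=w\lambda$ with $0<w<\infty$, the pool size is $N\ge2$, and $\pi R=\pi$.

### 2.1 From i-SIR to nested restarts

From a state $x$, the i-SIR kernel $P_N$ sets $X^1=x$, draws $X^2,\dots,X^N$ independently from $\lambda$, and selects $X^i$ with probability proportional to $w(X^i)$. The Ex²MCMC kernel is $K_N=P_NR$. We usually drop the index $N$.

The upper bounds use only one property of i-SIR: it is a mixture of restart kernels whose restart probabilities are ordered.

**Lemma 1.** *There are jointly measurable functions $s_u:\mathbb X\to[0,1]$, nonincreasing in $u\in(0,1)$ and with $\pi(s_u)>0$, such that*
$$P=\int_0^1Q_u\,du,\qquad Q_u(x,\cdot)=(1-s_u(x))\delta_x+s_u(x)\pi_u,\qquad \pi_u=\frac{s_u\pi}{\pi(s_u)}.$$

Because of the ordering, any cancellation produced by $Q_u$ is also produced by every $Q_v$ with $v\le u$. This gives our basic inequality.

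**Lemma 2.** *For every complex measure $\sigma$ and every $u\in(0,1)$,*
$$u\,\bigl\{|\sigma|(s_u)-|\sigma(s_u)|\bigr\}\le\|\sigma\|-\|\sigma K\|.$$

Both lemmas are proved in Appendix A. Lemma 1 also holds for independent Metropolis-Hastings, so the mixing-time upper bounds below apply to that global kernel too.

### 2.2 Coupling with local kernels: the worst case

We begin with the time averages $\bar\xi_n=n^{-1}\sum_{k<n}\xi K^k$, which govern the bias of the usual MCMC estimator.

**Theorem 3.** *For every initial law $\xi$ and every $n\ge1$,*
$$\|\bar\xi_nR-\bar\xi_n\|_{\rm TV}\le\frac{2+\log n}{n},\qquad \|\bar\xi_n-\pi\|_{\rm TV}\le\tau(R)\,\frac{2+\log n}{n}.$$

Thus the averages are almost invariant under the local kernel, whatever the proposal.

For the law of a single iterate, let $t_N(T)$ be the supremum of $t_{\rm mix}(K_N)$ over all $\mathbb X,\pi,\lambda,R$ with $t_{\rm mix}(R)\le T$. Let $t_N^{\rm rev}(T)$ be the same supremum restricted to $\pi$-reversible $R$.

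**Theorem 4.** *As $T\to\infty$, uniformly in $N\ge2$,*
$$t_N^{\rm rev}(T)=\Bigl(\frac43+o(1)\Bigr)T\log T.$$
*The lower bound holds on finite spaces. If $N\ge T^3$, the same example satisfies $t_{\rm mix}(K_2)\le T$.*

Theorems 3 and 4 are proved in Appendix B. The factor $4/3$ comes from the threshold $1/4$ in the definition of $t_{\rm mix}$. In terms of $\tau=\tau(R)$, the proof gives the bound $(1+o(1))\tau\log\tau$.

The logarithm counts records. In the extremal example, each accepted proposal has a higher weight than the previous one and makes the local kernel start again. This happens about $\log T$ times.

## 3 Non-reversible version

Without reversibility, global moves can make the chain nearly periodic, and the loss becomes polynomial.

**Theorem 5.** *There are universal constants $c,C>0$ such that, for all large $T$ and all $N\ge2$,*
$$c\,T^{3/2}\le t_N(T)\le C\,T^{3/2}\log^{5/2}T.$$

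The proof is in Appendix C. Its main step shows that a measure which $K$ rotates by a phase, up to error $\delta$, is rotated by $R$ up to error $O(\delta^{2/3}\log(e/\delta))$.

In particular, if $R$ is uniformly ergodic, then the Ex²MCMC kernels are uniformly ergodic simultaneously over all proposals. This covers any family of normalizing flows used in the adaptive algorithm of [21].

## 4 Related Work

The closest result is [21, Theorem 2]. Its constants depend on the weights, as do those of [3] for i-SIR alone. The comparison with MALA in [21, Appendix C] is between upper bounds on geometric rates, for a fixed proposal and $N\to\infty$, so our examples do not contradict it. Later work on local-global samplers is reviewed in [10].

A composition of kernels inherits a one-step uniform minorization from either factor [22]. It also inherits $L^2(\pi)$ contraction, which gives $t_{\rm mix}(K)=O(T\log(1/\min_x\pi(x)))$ for reversible $R$ on a finite space. We know of no earlier bound depending on $T$ alone.

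Whether extra updates can delay mixing was studied by Peres and Winkler [20] and Holroyd [12]. Ding and Peres [9] showed that mixing times are sensitive to bounded changes of conductances. Our non-reversible example is inspired by the lifted walk of Diaconis, Holmes and Neal [8]. Composing that walk with a target-preserving randomization can square its mixing time [6]. By Theorem 5, i-SIR moves cannot do as much damage.

Several of our tools come from earlier work. Lemma 1 combines the exponential race [15] with regeneration in the spirit of [16], and ordering states by weight goes back to [14]. The functional $M_c$ below is the hockey-stick divergence, applied to independence samplers in [7]. The passage from hitting large sets to mixing belongs to the line of work [2, 17, 19], and we follow the maximal-function argument of [4]. A single restart set corresponds to the collapsed chain of [1]. Our contribution is to control a whole nested family of restarts, with matching examples.

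## 5 Examples

### 5.1 Synthetic examples

**A reversible chain with many arms.** Put $b=\lfloor T/\log T\rfloor$, $\ell=T-b$, $L=\lfloor T/\log^2T\rfloor$ and $p=3/4+1/T$. The space consists of a centre $o$ and $L$ arms. Arm $j$ has a main path $(j,i)$, $0\le i<T\ell$, with entrance $e_j=(j,0)$, and an exit path $F_j$ with $b$ vertices.

The kernel $R_0$ moves forward along the paths, goes from the end of $F_j$ to $o$, and stays at $o$. The only branching is at the states $(j,i)$ with $\ell\mid i+1$. From these it moves to the start of $F_j$ with probability $p$, or with probability one at the end of the main path.

List the states arm by arm, with each main path before its exit path and with $o$ last. Let $\operatorname{ht}(x)$ be the number of states after $x$. For small $\varepsilon>0$, set $\pi(x)\propto\varepsilon^{\operatorname{ht}(x)}$. For $\operatorname{ht}(y)<\operatorname{ht}(x)$, set
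$$R(x,y)=(1-\sqrt\varepsilon)R_0(x,y),\qquad R(y,x)=\pi(x)R(x,y)/\pi(y),$$
and put the remaining mass on the diagonal. Finally, let $\lambda(x)$ be proportional to $q_j$ at $e_j$, to $\sqrt\varepsilon$ on the exit paths, and to $\varepsilon\pi(x)$ elsewhere. Here $q_1+\dots+q_j=(j/L)^{1/(N-1)}$.

The local chain traverses one arm. The combined chain is caught on each exit path and sent to the entrance of a later arm.

**A non-reversible chain with two laps.** For $L\ge2$, let $\pi$ be uniform on $\{(a,i):a\in\{0,1\},\ 0\le i<L+a\}$. The kernel $R$ increases $i$ by one. At the end of a lap of type $a$, it moves to $(a,0)$ with probability $1-1/L$ and to $(1-a,0)$ otherwise. Take
$$\lambda=\tfrac{1-\varepsilon}2\bigl(\delta_{(0,0)}+\delta_{(1,0)}\bigr)+\varepsilon\pi.$$
Under $R$, long runs of equal laps randomize the position in $O(L^2)$ steps. Global moves break these runs, and order $L^3$ steps are then needed.

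### 5.2 MALA on a Gaussian target

MALA is not uniformly ergodic on $\mathbb R^d$, so here we compare the two samplers when both start from the proposal.

**Theorem 6.** *Fix $N\ge2$. For each large $T$ there are a centred Gaussian $\pi$ in dimension $O(\log T)$, a proposal $\lambda$ with $w\le T^2$, and a box $\mathcal B$, with the following property. If $R$ is MALA with step size one, then as $T\to\infty$,*
$$\lambda(\mathcal B)\to1,\qquad\sup_{x\in\mathcal B}\|R^{3T}(x,\cdot)-\pi\|_{\rm TV}\to0,\qquad \|\lambda K^{\lfloor T\log T/100\rfloor}-\pi\|_{\rm TV}\to1.$$

The construction is in Appendix D. The coordinate axes play the role of the arms.

## 6 Conclusions and further research directions

Ex²MCMC keeps the speed of a reversible local kernel up to a logarithmic factor, and this factor cannot be removed. For a general local kernel the factor is $T^{1/2+o(1)}$. We have not determined the power of the logarithm in Theorem 5.

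Our proposals are adversarial, and Theorem 6 uses remote regions of the target and a step size that is small relative to its scale. It remains to understand whether trained proposals can cause comparable delays.

## A The i-SIR kernel

*Proof of Lemma 1.* Give each $X^i$ an independent exponential clock of rate $w(X^i)$, and select the first to ring. The earliest of the $N-1$ new clocks and its owner have joint law
$$(N-1)\,\lambda(e^{-tw})^{N-2}\,e^{-tw(y)}\,\pi(dy)\,dt.$$
Given the time $t$, the owner therefore has law proportional to $e^{-tw}\pi$. Independently, it beats the current state $x$ with probability $e^{-tw(x)}$. Take $s_u=e^{-t(u)w}$, where $t(u)$ is the $u$-quantile of the earliest new clock. ∎

For independent Metropolis-Hastings, draw $Y\sim\lambda$ and a uniform variable $U$. The chain moves when $w(x)\le t:=w(Y)/U$, and $(t,Y)$ has law $t^{-2}1\{w(y)\le t\}\pi(dy)\,dt$. So Lemma 1 holds with $s_u=1\{w\le t(u)\}$, where $t(u)$ is the $(1-u)$-quantile of $t$.

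*Proof of Lemma 2.* The functional $J(s)=|\sigma|(s)-|\sigma(s)|$ is nonnegative and superadditive on bounded functions $s\ge0$. Hence it is nondecreasing. From $\sigma Q_v=(1-s_v)\sigma+\sigma(s_v)\pi_v$ we get $\|\sigma Q_v\|\le\|\sigma\|-J(s_v)$. Therefore
$$\|\sigma K\|\le\|\sigma P\|\le\|\sigma\|-\int_0^1J(s_v)\,dv\le\|\sigma\|-uJ(s_u).\qquad∎$$

We record a consequence for a finite positive measure $\mu$. Define
$$M_c(\mu)=(\mu-c\pi)^+(\mathbb X),\qquad c_u=\mu(s_u)/\pi(s_u),\qquad a_u=\|\mu Q_u-\mu\|_{\rm TV}.$$
The measure $\sigma=\mu-c_u\pi$ satisfies $\sigma(s_u)=0$ and $\mu Q_u-\mu=-s_u\sigma$. Thus $a_u=\sigma^+(s_u)=\sigma^-(s_u)$. Since $\|\sigma\|=2\sigma^+(\mathbb X)-\sigma(\mathbb X)$, Lemma 2 gives
$$u\,a_u\le M_{c_u}(\mu)-M_{c_u}(\mu K)\le\|\mu-\mu K\|_{\rm TV}.\tag{2}$$

## B Proofs of Section 2

### B.1 Proof of Theorem 3

For $\mu=\bar\xi_n$, telescoping gives $\|\mu K-\mu\|_{\rm TV}\le1/n$. By (2),
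$$\|\mu P-\mu\|_{\rm TV}\le\int_0^1\min\Bigl(1,\frac1{nu}\Bigr)du=\frac{1+\log n}n.$$
The first claim follows from $\mu R-\mu=(\mu-\mu P)R+(\mu K-\mu)$. The second follows from (1) with $\sigma=\mu-\pi$. ∎

### B.2 Upper bound in Theorem 4

In this subsection $R$ is reversible, $\tau\ge\tau(R)$ is finite, and $\rho=1-1/\tau$. We need two lemmas.

**Lemma 7.** *The norm of $R$ on the centred space $L_0^2(\pi)$ is at most $\rho$. Moreover, if $f=1_A-\pi(A)$ and $m\ge2\tau$, then $f^*=\sup_{k\ge m}|K^kf|$ satisfies $\|f^*\|_2\le\rho^m$.*

*Proof.* Let $g$ be bounded and centred, with $\|g\|_2=1$. The spectral theorem and Jensen's inequality give
$$\|Rg\|_2^{jk}\le\|R^{jk}g\|_2\le2\|g\|_\infty\Delta(R^j)^k.$$
Letting $k\to\infty$ and using density, we obtain $\|R\|^j\le\Delta(R^j)$. Summing over $j$ gives $\|R\|\le\rho$.

Each $Q_u$ is a positive self-adjoint contraction, and so is $P$. The operator $S=P^{1/2}RP^{1/2}$ is self-adjoint with norm at most $\rho$ on $L^2_0(\pi)$, and $K^k=P^{1/2}S^{k-1}P^{1/2}R$.

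For $k\ge2\tau$, the function $z^{k-1}(1-z^2)$ increases on $[0,\rho]$. Since $\|f\|_2\le1/2$,
$$\|K^kf-K^{k+2}f\|_2\le\rho^k(1-\rho^2)/2.$$
Also $K^kf\to0$ almost everywhere, because $\sum_k\|K^kf\|_2<\infty$. Hence $f^*\le\sum_{k\ge m}|K^kf-K^{k+2}f|$ almost everywhere. Summing the norms proves the claim. ∎

Let $(Y_k)$ be the chain with kernel $K$, and let $\zeta_B=\inf\{k\ge0:Y_k\in B\}$.

**Lemma 8.** *Let $\pi(B)>0$, $\theta\in(0,1)$ and $h=\theta\tau/\pi(B)$. If $8h\theta^{-h}\le1$, then for all $x$ and $n$,*
$$\mathbb P_x(\zeta_B>n)\le2\theta^{-h}e^{-\theta n}.$$

*Proof.* Consider the finite measure
$$\mu=\sum_{k=0}^n(1-\theta)^{-k}\,\mathbb P_x(Y_k\in\cdot\,,\ \zeta_B>k).$$
It satisfies
$$\mu(B)=0,\qquad\mu\le\delta_x+\theta\mu+\mu K.\tag{3}$$
Let $G$ be the density of its absolutely continuous part with respect to $\pi$, and set $G=\infty$ on a $\pi$-null set carrying its singular part. For $c\ge0$, put
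$$H_c=\{G>c\},\qquad\sigma_c=(\mu-c\pi)^+=1_{H_c}(\mu-c\pi),\qquad y(c)=1+\theta\mu(H_c).$$
Evaluating (3) on $H_c$ gives
$$M_c(\mu)-M_c(\mu K)\le y(c)\le y(0).\tag{4}$$
By (2), $a_u\le y(c_u)/u$. We also have the trivial bound $a_u\le\mu(\mathbb X)\le y(0)/\theta$. We now estimate the two terms of $\mu(H_c)=M_c(\mu)+c\pi(H_c)$.

*Step 1: the first term.* If $c_u\le c$, then
$$(\mu-c\pi)Q_u=(1-s_u)(\mu-c\pi)+(c_u-c)s_u\pi\le\sigma_c.$$
For any $u$, we have $(\mu-c\pi)Q_u\le\sigma_c+s_u(\mu-c_u\pi)^-$, and the last measure has mass $a_u$. Consequently $(\mu-c\pi)P\le\sigma_c+\beta$ for a positive measure $\beta$ of mass $\int_0^11\{c_u>c\}a_u\,du$.

Subtract $c\pi$ from the inequality in (3) and restrict to $H_c$. This gives
$$\sigma_c\le1_{H_c}(\delta_x+\theta\mu)+\sigma_cR+\beta R.$$
The measures $\sigma_c$ and $\sigma_cR$ have equal mass, so $\|\sigma_c-\sigma_cR\|_{\rm TV}\le y(c)+\beta(\mathbb X)$. Apply (1) to $\sigma_c-M_c(\mu)\pi$ and use $\sigma_c(B)=0$:
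$$\pi(B)M_c(\mu)\le\tau\{y(c)+\beta(\mathbb X)\}.$$
Splitting the integral for $\beta(\mathbb X)$ at $u=\theta$ yields
$$\theta M_c(\mu)\le2hy(0)+h\int_\theta^11\{c_u>c\}\,y(c_u)\frac{du}u.\tag{5}$$

*Step 2: the second term.* Let $c>0$, $g=G\wedge c$ and $g'=RPg$. Then $\mu=g\pi+\sigma_c$ and, by reversibility, $\mu K=g'\pi+\sigma_cK$. For $0\le t\le c$,
$$M_t(\mu)=\pi((g-t)_+)+M_c(\mu),\qquad M_t(\mu K)\le\pi((g'-t)_+)+M_c(\mu).$$
Both $g$ and $g'$ take values in $[0,c]$. Integrating (4) over the levels $t\in[0,c]$ therefore gives $\pi(g^2)-\pi(g'^2)\le2cy(0)$.

By Lemma 7, the left side is at least $(1-\rho^2)\operatorname{Var}_\pi g\ge\operatorname{Var}_\pi(g)/\tau$. Since $g$ vanishes almost everywhere on $B$, Cauchy-Schwarz gives
$$\operatorname{Var}_\pi g\ge\pi(B)\pi(g^2)\ge\pi(B)c^2\pi(H_c).$$
We conclude that
$$\theta c\,\pi(H_c)\le2hy(0),\tag{6}$$
which is also true for $c=0$.

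*Step 3: a Gronwall argument.* By (5) and (6), for every $c\ge0$,
$$y(c)\le1+4hy(0)+h\int_\theta^11\{c_u>c\}\,y(c_u)\frac{du}u.$$
Iterate this inequality. The $j$-fold integral is over the set $\{c_{u_1}<\dots<c_{u_j}\}$ or a subset of it. By symmetry, this set has measure at most $\log^j(1/\theta)/j!$. Since $y$ is bounded, the remainder tends to zero, and
$$y(0)\le(1+4hy(0))\,\theta^{-h}.$$
The hypothesis now gives $y(0)\le2\theta^{-h}$.

Finally, $\theta\sum_{k=0}^n(1-\theta)^{-k}\ge e^{\theta n}-1$. Hence $y(0)=1+\theta\mu(\mathbb X)\ge e^{\theta n}\,\mathbb P_x(\zeta_B>n)$. ∎

*Proof of the upper bound.* Fix $\eta>0$, and set
$$\tau=4T/3,\quad\Lambda=\log\tau,\quad m=\lceil2\tau\log\Lambda\rceil,\quad n=\lceil(1+\eta)\tau\Lambda\rceil.$$
Given $A\in\mathcal X$, let $B=\{f^*\le1/\Lambda\}$. Lemma 7 and Markov's inequality give $\pi(B)\ge1-\Lambda^{-2}$.

Choose $\theta$ so that $h=\log\Lambda/(2\Lambda)$. Then $\theta^{-h}=\Lambda^{1/2+o(1)}$, so Lemma 8 applies for large $T$. It gives $\mathbb P_x(\zeta_B>n)\le\Lambda^{-\eta/2+o(1)}$. By the Markov property at $\zeta_B$,
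$$|K^{n+m}(x,A)-\pi(A)|\le\Lambda^{-\eta/2+o(1)}+\Lambda^{-1}.$$
The right side tends to zero uniformly in $x,A,\pi,\lambda,R$ and $N$. Since $m=o(n)$ and $\eta$ is arbitrary, the bound follows. ∎

### B.3 Lower bound in Theorem 4

Take the first example of Section 5.1. Every move of $R_0$ from a state other than $o$ lowers the height. The reverse moves of $R$ therefore have probability $O(\varepsilon)$. For small $\varepsilon$, $R$ is a reversible Markov kernel, and $R\to R_0$ and $\pi\to\delta_o$ as $\varepsilon\to0$.

From any state, $R_0$ reaches $o$ within $\ell+b=T$ steps with probability at least $p>3/4$. Thus $t_{\rm mix}(R)\le T$ for small $\varepsilon$.

The weight $w(x)$ has order $\varepsilon^{\operatorname{ht}(x)}$ at entrances, $\varepsilon^{\operatorname{ht}(x)-1/2}$ on exit paths, and $1/\varepsilon$ elsewhere. In particular, $w(e_j)\ll w(x)\ll w(e_{j+1})$ for $x\in F_j$. In the limit, all candidates are entrances, and their largest index $J$ is uniform on $\{1,\dots,L\}$. So $P$ converges to the kernel $P_0$ that sends $\{e_j\}\cup F_j$ to $e_J$ when $J>j$, and otherwise stays put. This kernel does not depend on $N$.

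Run $P_0R_0$ from $(1,1)$. The probability of crossing some $F_j$ with $j<L$ without a restart is at most
$$\sum_{j<L}(j/L)^b\le\sum_{i\ge1}e^{-ib/L}\to0\qquad(T\to\infty).$$
Up to this error, the visited arms form a chain that jumps from $j$ uniformly into $\{j+1,\dots,L\}$ until it reaches $L$. That chain visits the arms $j\ge2$ independently, with probabilities $1/(L-j+1)$. It therefore visits $(1+o(1))\log T$ arms in probability.

Each visited arm takes at least $\ell\min(\Gamma,T)-1$ steps. The variables $\Gamma$ are geometric on $\{1,2,\dots\}$ with parameter $p$, and are independent of each other and of the arm sequence. By Chebyshev's inequality, for every $\eta>0$ the chain avoids $o$ up to time $n=\lfloor(4/3-\eta)T\log T\rfloor$ with probability tending to one.

For fixed $T$ and $N$, the space and the horizon are finite. Taking $\varepsilon$ small enough therefore gives $\Delta(K^n)\ge\|K^n((1,1),\cdot)-\pi\|_{\rm TV}>1/4$.

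Finally, suppose $N\ge T^3$, and use the same $\lambda$ with a pool of size two. In the limit, a global step changes the state with probability at most $1-q_1\le\log L/(N-1)$. From every state, $o$ is then reached within $T$ steps with probability at least $p-T\log L/(N-1)>3/4$. Hence $t_{\rm mix}(K_2)\le T$ for small $\varepsilon$. ∎

## C Proof of Theorem 5

### C.1 Upper bound

Here $\varpi=3.14\ldots$ denotes the circle constant.

**Lemma 9.** *Let $\mu$ be a complex measure with $\|\mu\|=1$. Suppose that $|\omega|=1$, $0<\delta\le1$ and $\|\mu K-\omega\mu\|\le\delta$. Then*
$$\|\mu R-\omega\mu\|\le11\,\delta^{2/3}\log(e/\delta).$$

*Proof. Step 1: every real projection of $\mu$ loses little norm.* Write $\mu=e^{i\psi}|\mu|$, $\omega=e^{-i\vartheta}$ and $\mu_\phi=\operatorname{Im}(e^{i\phi}\mu)$. The function
$$F(\phi)=\|\mu_\phi\|=\int|\sin(\phi+\psi)|\,d|\mu|$$
is $\varpi$-periodic, and $F(\phi)+\phi^2/2$ is convex. Since $\|\mu_\phi K-\mu_{\phi-\vartheta}\|\le\delta$,
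$$0\le\|\mu_\phi\|-\|\mu_\phi K\|\le D(\phi):=F(\phi)-F(\phi-\vartheta)+\delta.$$

Let $n=\lceil\delta^{-1/3}\rceil$ and $r=\varpi/n$. By Dirichlet's approximation theorem [13], there are integers $p$ and $1\le q\le n$ such that $\vartheta=\varpi p/q+\beta$ with $q|\beta|\le r$. Let $\bar F$ and $\bar D$ be the sums of the translates of $F$ and $D$ by $\varpi j/q$, $0\le j<q$. Both have period $\varpi/q\ge r$, and
$$\bar D(\phi)=\bar F(\phi)-\bar F(\phi-\beta)+q\delta\ge D(\phi)\ge0.$$
In particular, the integral of $\bar D$ over a period is $\varpi\delta$.

The function $\bar F(\phi)+q\phi^2/2$ is convex, so its increments are monotone. For $t\ge0$, this gives $\bar D(\phi+t)\ge\bar D(\phi)-rt$ if $\beta\ge0$, and $\bar D(\phi-t)\ge\bar D(\phi)-rt$ if $\beta<0$. Integrating over $t\in[0,r]$ yields $\varpi\delta\ge r\bar D(\phi)-r^3/2$. Hence, for every $\phi$,
$$\|\mu_\phi\|-\|\mu_\phi K\|\le n\delta+r^2/2\le7\delta^{2/3}.\tag{7}$$

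*Step 2: each restart kernel moves little mass.* Fix $u$. Multiplying $\mu$ by a phase, we may assume that $\mu(s_u)\ge0$. Decompose
$$\mu=|\mu|-\nu+i\operatorname{Im}\mu,\qquad\nu=|\mu|-\operatorname{Re}\mu\ge0.$$
We treat the three terms separately.

- Since $\operatorname{Im}\mu(s_u)=0$, Lemma 2 and (7) give $\|(\operatorname{Im}\mu)(Q_u-I)\|=|\operatorname{Im}\mu|(s_u)\le7\delta^{2/3}/u$.
- Lemma 2 applied to $\mu$ gives $\|\nu(Q_u-I)\|\le2\nu(s_u)=2\{|\mu|(s_u)-|\mu(s_u)|\}\le2\delta/u$.
- The inequality $|\mu|\le|\mu|K+|\mu K-\omega\mu|$ gives $\||\mu|-|\mu|K\|_{\rm TV}\le\delta$. By (2), $\||\mu|(Q_u-I)\|\le2\delta/u$.

Thus $\|\mu Q_u-\mu\|\le\min(2,11\delta^{2/3}/u)$. Splitting the integral over $u$ at $\delta$, we obtain
$$\|\mu R-\omega\mu\|\le\delta+\|\mu P-\mu\|\le3\delta+11\delta^{2/3}\log(1/\delta).\qquad∎$$

Now let $t_{\rm mix}(R)\le T$, and set $\delta=c_0(T\log T)^{-3/2}$. Choose the universal constant $c_0$ so that $\frac43T\cdot11\delta^{2/3}\log(e/\delta)<1$. Regard $K$ as a contraction on the Banach space of complex measures of total mass zero. By (1) and Lemma 9,
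$$\|\mu K-\omega\mu\|\ge\delta\|\mu\|$$
for every such $\mu$ and every $|\omega|=1$.

Every boundary point of the spectrum of a bounded operator is an approximate eigenvalue [5]. So the unit circle lies in the resolvent set of $K$, and the resolvent has norm at most $1/\delta$ there. By the Neumann series, the resolvent exists and has norm at most $2/\delta$ for $1-\delta/2\le|z|\le1$. Cauchy's formula on the inner circle gives
$$\Delta(K^k)\le(2/\delta)(1-\delta/2)^k.$$
Therefore $t_{\rm mix}(K)\le1+(2/\delta)\log(8/\delta)\le CT^{3/2}\log^{5/2}T$. ∎

### C.2 Lower bound

Take the second example of Section 5.1. The kernel $R$ is doubly stochastic, so it preserves $\pi$.

*The local chain.* From any state, it visits $(1,0)$ at some time $t\le L(L+1)$ with probability at least $1/2$. Condition on the first such time, and let $n_0=2L(L+1)$.

For each $j\in\{1,\dots,L\}$, consider the event that the chain next makes exactly $j$ long laps, followed only by short laps until time $n_0$. This event has probability at least $L^{-1}(1-1/L)^{2L+2}\ge2^{-6}/L$. On it, the state at time $n_0$ is $(0,(n_0-t-j)\bmod L)$.

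Hence $R^{n_0}(x,(0,i))\ge2^{-7}/L$ for all $x$ and $i$. It follows that $\Delta(R^{n_0})\le1-2^{-7}$, and so $t_{\rm mix}(R)\le C_0L^2$ for a universal $C_0$.

*The combined chain.* As $\varepsilon\to0$, $P$ becomes the identity away from $(0,0)$ and $(1,0)$. At those two states it redraws the type uniformly with probability $1-1/N$. In the limit, the successive lap types $a_1,a_2,\dots$ form a symmetric two-state Markov chain with second eigenvalue $(1-2/L)/N\in[0,1/2]$.

Start from $(0,0)$. The $m$-th lap ends at time $S_m=mL+\sum_{j\le m}a_j$, and summing the correlations gives
$$\mathbb E\bigl[(S_m-m(L+1/2))^2\bigr]\le3m/4.$$
Take $m=2\lfloor L^2/2000\rfloor$ and $n=m(L+1/2)$. With probability above $0.9$, we have $|S_m-n|\le L/10$. On this event, the position $i$ at time $n$ satisfies $i\le L/10$ or $i\ge9L/10$. These positions have $\pi$-mass $1/5+o(1)$.

So for large $L$ and small $\varepsilon$, $t_{\rm mix}(K)>n\ge c_1L^3$. Choosing $L=\lfloor\sqrt{T/C_0}\rfloor$ completes the proof. ∎

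## D Metropolis-adjusted Langevin kernel: proof of Theorem 6

Set
$$d=\Bigl\lfloor\frac{\log T}{10\log4}\Bigr\rfloor,\qquad\kappa_i=4^{-i}T^{-4/5},\qquad D_i=e^{\kappa_iT}\qquad(1\le i\le d).$$
Then $\kappa_i\ge T^{-9/10}$, $D_{i+1}=D_i^{1/4}$ and $D_i\ge\exp(T^{1/10})$. Let $\pi=\bigotimes_i\mathcal N(0,1/\kappa_i)$ and $\mathcal B=\prod_i[-2D_i,2D_i]$. All estimates below are for large $T$.

MALA [18] proposes $y_i=(1-\kappa_i)x_i+\sqrt2Z_i$, with $Z$ standard Gaussian. Write $U$ for this proposal kernel. A direct computation gives the acceptance probability
$$1\wedge e^{\Phi(x)-\Phi(y)},\qquad\Phi(x)=\tfrac14\sum_i\kappa_i^2x_i^2.$$

### D.1 MALA mixes in $3T$ steps

By convexity, $y_i^2\le(1-\kappa_i)x_i^2+2Z_i^2/\kappa_i$. The rejection probability $r=r(x,Z)$ therefore satisfies
$$r\le(\Phi(y)-\Phi(x))_+\le\tfrac12\sum_i\kappa_iZ_i^2,\qquad(\mathbb Er^2)^{1/2}\le\varsigma:=T^{-4/5}.$$
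Using $x_i^2-y_i^2\le2\kappa_ix_i^2-2\sqrt2x_iZ_i$, the second moment of coordinate $i$ after one MALA step is
$$\mathbb Ey_i^2+\mathbb E[r(x_i^2-y_i^2)]\le(1-\kappa_i)^2x_i^2+2+2\varsigma\kappa_ix_i^2+2\sqrt2\varsigma|x_i|\le(1-\kappa_i)x_i^2+3.$$
The last step uses $2\sqrt2\varsigma|x_i|\le1+2\varsigma^2x_i^2$ and $\varsigma^2=o(\kappa_d)$.

Let $\mathcal M$ be the set of laws with $\mathbb EX_i^2\le4/\kappa_i$ for all $i$. The last display shows that $R^{2T}(x,\cdot)\in\mathcal M$ for every $x\in\mathcal B$. Moreover, $\pi\in\mathcal M$, and $U$ maps $\mathcal M$ into itself.

For $X\sim\mu\in\mathcal M$ and $Y\sim U(X,\cdot)$, we have $\|Y_i-X_i\|_2\le\sqrt3$ and $\|Y_i+X_i\|_2\le4\kappa_i^{-1/2}$. Hence
$$\|\mu R-\mu U\|_{\rm TV}\le\mathbb E|\Phi(Y)-\Phi(X)|\le\sqrt3\sum_i\kappa_i^{3/2}\le T^{-6/5}.$$
Telescoping along the laws $\mu U^k$ gives $\|\mu R^T-\mu U^T\|_{\rm TV}\le T^{-1/5}$. The same bound holds for $\pi$.

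The law $U^T(x,\cdot)$ has independent Gaussian coordinates with means $(1-\kappa_i)^Tx_i$. Their variances are at least $2$ and do not depend on $x$. Thus $\|\mu U^T-\pi U^T\|_{\rm TV}\le\sum_i4\kappa_i^{-1/2}/D_i\to0$. Since $\pi R^T=\pi$, we conclude that $\sup_{x\in\mathcal B}\|R^{3T}(x,\cdot)-\pi\|_{\rm TV}\to0$.

### D.2 Ex²MCMC needs order $T\log T$ steps

Define the pairwise disjoint cells
$$E_j=\{D_j\le x_j\le D_j+1,\ |x_i|\le1\text{ for }i\ne j\},$$
$$F_j=\{D_j^{1/3}\le x_j\le D_j^{1/2},\ |x_i|\le T\text{ for }i\ne j\}.$$
Let $(q_j)$ be the probability vector with $q_1+\dots+q_j=(1-2^{-j})^{1/(N-1)}$ for $j<d$. Each $q_j$ is at least $2^{-d}/N$. With $\varepsilon=T^{-2}$, take
$$\lambda=(1-2\varepsilon)\sum_jq_j\,\pi(\cdot\mid E_j)+\frac\varepsilon d\sum_j\pi(\cdot\mid F_j)+\varepsilon\pi.$$
Then $\lambda(\mathcal B)\to1$, and $w\le T^2$ with equality outside the cells.

*The global moves.* Gaussian tail estimates give, uniformly in $j$,
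$$\log w=-(\tfrac12+o(1))\kappa_jD_j^2\ \text{ on }E_j,\qquad\log w=-(\tfrac12+o(1))\kappa_jD_j^{2/3}\ \text{ on }F_j.$$
Since $D_{j+1}^2=D_j^{1/2}$, the weights increase along $E_1,F_1,E_2,\dots,E_d,F_d$ and then the rest of the space. Consecutive ratios exceed $e^T$.

Let $n=\lfloor T\log T/100\rfloor$. At a total variation cost $o(1)$ over $n$ iterations, we may make two changes. The initial point and all candidates are drawn from $\sum_jq_j\pi(\cdot\mid E_j)$, and each selection is uniform among the points of maximal weight.

The largest cell index $J$ among the new candidates then satisfies $\mathbb P(J>j)=2^{-j}$ for $j<d$. A global move does nothing outside the cells. From $F_j$, it restarts the chain in $E_J$ exactly when $J>j$. The first global move puts the chain in some $E_{j_0}$, with $\mathbb P(j_0>j)\le2^{1-j}$.

*One local run.* Start the kernel $U$ from any $x\in E_j$. Its path is $X_{k,i}=(1-\kappa_i)^kx_i+W_{k,i}$, where $W_{k,i}$ is centred Gaussian with variance at most $2k$. Outside an event of probability at most $2dTe^{-T/16}$, we have $|W_{k,i}|\le T/2$ for all $i$ and all $k\le T$. Then, for $k\le2T/3$,
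$$|X_{k,i}|\le T\ \ (i\ne j),\qquad X_{k,j}=(1+o(1))D_j^{1-k/T},\qquad X_{k,j}-X_{k+1,j}\ge D_j^{1/4}.$$
So $\Phi$ decreases at each of these steps, and MALA follows the same path.

For $1\le k\le0.65T$, this path has $X_{k,j}>T$ and meets no cell other than $F_j$. It lies outside $F_j$ for $k\le T/3$, and inside $F_j$ for $0.55T\le k\le0.65T$. If $j<d$, each iteration spent in $F_j$ causes a restart with probability $2^{-j}\ge T^{-1/20}$. Therefore, except with probability $\exp(-\Omega(T^{19/20}))$, the next restart comes after between $T/3$ and $0.65T$ local steps.

*Counting the runs.* Take a union bound over at most $n$ runs. With probability $1-o(1)$, every run that starts before time $n$ with index below $d$ behaves as just described. As long as the index stays below $d$, there are then at most $3n/T\le0.03\log T$ restarts.

Conditionally on the past, the increase of the index at a restart is dominated by a geometric variable of mean $2$. By the law of large numbers, the index after that many restarts is at most $(0.06+o(1))\log T$ in probability. This is less than $d$, because $d/\log T\to1/(10\log4)>0.07$.

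Hence $Y_n$ has a coordinate larger than $T$ with probability $1-o(1)$. Under $\pi$, all standard deviations are at most $T^{9/20}$, so that event has probability $o(1)$. ∎
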